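# Exact worst-case certification of the proximal gradient method under fixed-point arithmetic for box-constrained QP problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedded optimization solvers are usually certified by bounding the rounding error of one iteration and treating it as an arbitrary disturbance. This is safe, but it does not tell how far the certificate is from the behavior of the implemented arithmetic. This article answers that question for the proximal gradient method on strongly convex box-constrained QP problems. We identify a quantity $\Delta$ that depends on a single gradient evaluation. For every Hessian, $\Delta$ is exactly the worst long-run mean suboptimality of the fixed-point algorithm, provided the step size is a bit shift and the linear term ranges over a large enough set. With a wide accumulator, it is also the exact worst case of the last iterate after finitely many steps. If every product is truncated, the last iterate is asymptotically within $(\frac32+\frac14\ln\kappa)\Delta$ of the optimal cost, where $\kappa$ is the effective condition number, and we construct limit cycles showing that $\frac14$ cannot be reduced. We also give distance and cost bounds that are tight at every iteration.

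## 1. Introduction

Model predictive control (MPC) on embedded hardware requires solving quadratic programming (QP) problems with a short word length and a fixed time budget. A certificate for such a solver determines how many bits and iterations must be provided, so its conservatism has a direct cost.

Krupa, Inverso, Tribastone and Bemporad (2023) certify the proximal gradient method (PGM) on box-constrained QP problems. They obtain a Euclidean bound $\Omega$ on the error of one gradient step by formal verification. Their main theorem then gives linear convergence, at a rate degraded by $\Omega$, while the iterates stay away from the solution. Although $\Omega$ can be computed to any accuracy, the resulting suboptimality bounds are not tight. Jerez et al. (2014) and Patrinos et al. (2015) give fixed-point upper bounds for other first-order methods.

Sharper estimates follow from the theory of inexact methods. Schmidt et al. (2011) bound the distance to the solution without degrading the rate. Cost bounds appear in Friedlander and Schmidt (2012), Devolder et al. (2014) and Hamadouche et al. (2022). Exact worst cases are known without errors (Taylor et al., 2018) and in some settings with relative errors (de Klerk et al., 2020; Vernimmen and Glineur, 2025) or random errors (Condat and Richtárik, 2026). Rounding errors, however, are a deterministic function of the iterate, so tightness in these models does not imply tightness for a fixed-point program. Exact verification for a given QP family is possible by unrolling the iterations (Ranjan et al., 2024), but the verification problem then grows with their number.

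This article strengthens the main theorem of Krupa et al. (2023) and proves matching lower bounds using actual truncation errors. Its contributions are:

1. Convergence bounds that hold near the solution as well, have the exact-arithmetic rate, and account for the direction of the errors. The limiting cost bound can be smaller than the best one based on $\Omega$ by a factor of order $\kappa$ in the mean and $\kappa/\ln\kappa$ for the last iterate (Theorem 2).
2. The exact worst-case mean suboptimality for every Hessian and, with a wide accumulator, the exact worst case of the last iterate (Theorem 3).
3. Fixed-point instances showing that the finite-time bounds and the logarithmic last-iterate loss are tight (Theorem 4).

The last-iterate proof adapts the moving reference point introduced by Zamani and Glineur (2023) for subgradient methods, where a logarithm with coefficient $\frac14$ also arises.

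**Notation:** For $S\succeq0$, $\|x\|_S^2\doteq x^\top Sx$. The vector of ones is $\mathbf 1$, and $\Pi_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$. For $q$ fractional bits, $h\doteq2^{-q}$, $\mathbb G\doteq h\mathbb Z$ and $\lfloor t\rfloor_h\doteq h\lfloor t/h\rfloor$, applied componentwise. A number is dyadic if it belongs to $\mathbb G$ for some $q$.

## 2. Proximal gradient method and existing guarantees

Let $\mathbb P$ be a finite family of problems

$$\min_{x\in\mathcal X}\ f(x)=\tfrac12x^\top Qx+c^\top x,\qquad \mathcal X=\{x\in\mathbb R^n:\ell\le x\le u\},$$

with data in $\mathbb G$, $\ell\le u$, and $Q$ symmetric positive definite. The solution and optimal value are $x^*$ and $f^*$. Let $\sigma$ and $L$ be the smallest and largest eigenvalues of the Hessians in the family. Fix a step size $\rho\in\mathbb G$ with $0<\rho\le1/L$, and write

$$\mu\doteq\rho\sigma,\qquad\beta\doteq1-\mu,\qquad\kappa\doteq1/\mu .$$

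We exclude the trivial case $\mu=1$, in which $Q=I/\rho$. The fixed-point PGM is

$$\hat x^{k+1}=\Pi_{\mathcal X}\big(\hat x^k-\hat g(\hat x^k)\big),\qquad\hat x^0\in\mathcal X\cap\mathbb G^n, \tag{1}$$

where $\hat g(x)\in\mathbb G^n$ is the computed value of $\rho\nabla f(x)$. As in Krupa et al. (2023), there are enough integer bits to prevent overflow, so the subtraction and projection are exact. The error is

$$v(x)\doteq\rho\nabla f(x)-\hat g(x),\qquad v^k\doteq v(\hat x^k),$$

and $\Omega$ is the maximum of $\|v(x)\|$ over $\mathbb P$ and $x\in\mathcal X\cap\mathbb G^n$. The result we improve is the following.

**Theorem 1** (Krupa et al., 2023, Theorem 2). *Let $\epsilon>4\kappa\Omega$, $C_\epsilon=\beta/(1-4\Omega/\epsilon)$ and $R=\|\hat x^0-x^*\|$. While the iterates remain at distance at least $\epsilon/2$ from $x^*$,*

$$\|\hat x^k-x^*\|^2\le C_\epsilon^kR^2,\qquad f(\hat x^k)-f^*\le\frac{\beta}{2\rho}C_\epsilon^{k-1}R^2\qquad(k\ge1).$$

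The contraction argument of Schmidt et al. (2011, Proposition 3) already improves the first inequality to

$$\|\hat x^k-x^*\|\le\beta^kR+(1-\beta^k)\kappa\Omega. \tag{2}$$

The corresponding limiting cost bound is $\Omega^2/(2\rho^2\sigma)$; see Friedlander and Schmidt (2012) for the unconstrained case. These two estimates are our benchmarks.

## 3. Convergence in fixed-point arithmetic

An error matters less in a direction of high curvature. The next definition takes this into account.

**Definition 1.** With the maximum taken over $\mathbb P$ and $x\in\mathcal X\cap\mathbb G^n$, let

$$\Gamma\doteq\sqrt\sigma\,\max\|v(x)\|_{Q^{-1}},\qquad \Delta\doteq\frac{\Gamma^2}{2\rho^2\sigma}=\max\frac{\|v(x)\|^2_{Q^{-1}}}{2\rho^2}.$$

Clearly $\Gamma\le\Omega$. Throughout, we use the scaled quantities

$$F\doteq\rho(f-f^*),\qquad A\doteq\rho Q,\qquad M\doteq I-A.$$

They satisfy $\mu I\preceq A\preceq I$, $0\preceq M\preceq\beta I$ and $\|v^k\|_{A^{-1}}^2\le\Gamma^2/\mu=2\rho\Delta$.

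**Lemma 1.** *Let $z\in\mathcal X$, $d=\hat x^k-z$ and $e=\hat x^{k+1}-z$. Then*

$$\langle\nabla F(z),e\rangle\le\langle Md+v^k-e,e\rangle. \tag{3}$$

*In particular, for $z=x^*$,*

$$F(\hat x^{k+1})\le\langle M(d-e)+v^k,e\rangle-\tfrac12\|e\|_A^2. \tag{4}$$

*Proof.* The projection in (1) gives $\langle d-e-\nabla F(\hat x^k)+v^k,e\rangle\ge0$. Substituting $\nabla F(\hat x^k)=\nabla F(z)+Ad$ yields (3). For (4), add $\frac12\|e\|_A^2$ to both sides and use $I=M+A$. ∎

We can now state the convergence theorem. It holds for any rounding rule.

**Theorem 2.** *Let $R\ge\|\hat x^0-x^*\|$ and $m=\lceil(\kappa-1)/2\rceil$, and define*

$$r_k(E)\doteq\beta^k\max\{R,\kappa E\}+(1-\beta^k)\kappa E.$$

*For every problem in $\mathbb P$, the iterates (1) satisfy:*

*(i) for $k\ge0$,*
$$\|\hat x^k-x^*\|\le r_k(\Gamma);$$

*(ii) for $k\ge1$,*
$$f(\hat x^k)-f^*\le\frac\sigma2\,\frac{r_k(\Omega)^2}{1-\beta^{2k}};$$

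*(iii) for $k\ge m$,*
$$f(\hat x^k)-f^*\le\frac\sigma2\,\frac{r_{k-m}(\Gamma)^2}{2-\beta^{2(k-m)}}+\Big(1+\frac{\ln\kappa}4\Big)\Delta,$$
*and the right-hand side tends to $(\frac32+\frac14\ln\kappa)\Delta$;*

*(iv) for $k>j\ge0$,*
$$\frac1{k-j}\sum_{i=j+1}^k\big(f(\hat x^i)-f^*\big)\le\Delta+\frac{r_j(\Gamma)^2}{2\rho(k-j)}.$$

*Proof.* See Appendix A.1.

The proof only uses that $\Omega$ and $\Gamma$ are upper bounds, and it does not require representable data. For $\Omega=0$, claim (ii) reduces to $\frac\sigma2R^2/(\beta^{-2k}-1)$, the error-free worst case found numerically by Taylor et al. (2018, Section 4). Claim (iv) is an averaged bound of the type given by Devolder et al. (2014), here in the metric of the Hessian.

If the algorithm is stopped because its step is small, the following bounds apply.

**Corollary 1.** *If $\|\hat x^{k+1}-\hat x^k\|\le\Theta$, then*

$$f(\hat x^{k+1})-f^*\le\frac{(\Gamma+\beta\Theta)^2}{2\rho^2\sigma},\qquad\|\hat x^{k+1}-x^*\|\le\kappa(\Gamma+\beta\Theta).$$

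*In particular, every equilibrium of (1) has suboptimality at most $\Delta$.*

*Proof.* By (4) and Young's inequality, $2F(\hat x^{k+1})\le\|M(d-e)+v^k\|_{A^{-1}}^2\le(\beta\Theta+\Gamma)^2/\mu$. The second claim follows from $f(x)-f^*\ge\frac\sigma2\|x-x^*\|^2$ on $\mathcal X$. ∎

**Remark 1.** Theorem 2 implies Theorem 1 with $C_\epsilon$ replaced by $\beta$. Indeed, if $\|\hat x^k-x^*\|>2\kappa\Omega$, then $r_j\doteq r_j(\Omega)>2\kappa\Omega$ for all $j\le k$, and $r_0=R$. Hence $r_j=\beta r_{j-1}+\Omega\le\beta r_{j-1}+\mu r_j/2$, so $r_j\le\frac{2\beta}{1+\beta}r_{j-1}\le\sqrt\beta\,r_{j-1}$. Now apply (i), (ii) and $\sigma/(1-\beta^{2k})\le1/\rho$.

## 4. Exactness of the error-bounds

Lower bounds require specifying the arithmetic. We use two's complement truncation,

$$\hat g(x)=\big\lfloor\rho(\phi(x)+c)\big\rfloor_h,$$

with either of the two usual implementations of $Qx$:

- **(T)** Truncated products: $\phi_i(x)=\sum_j\lfloor Q_{ij}x_j\rfloor_h$.
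- **(W)** Wide accumulator: $\phi(x)=Qx$.

In both cases $0\le v(x)\le h(1+\rho n)\mathbf 1$, whatever the data.

**Example 1.** Let $\rho=1$ and let $\kappa\ge2$ be a power of two with $\kappa h\le1$. Take $Q=\operatorname{diag}(1/\kappa,\frac12,\dots,\frac12)$ with $\kappa$ entries equal to $\frac12$, and any box containing $h\mathbf 1$. Then $v_1<h$ and $v_i\le h/2$ for $i>1$, with equality at $h\mathbf 1$. Thus $\Omega^2\ge\kappa h^2/4$ and $\Gamma^2\le3h^2/2$. So $\Delta$ is at least $\kappa/6$ times smaller than the cost benchmark of Section 2, and the limit in Theorem 2(i) is at least $\sqrt{\kappa/6}$ times smaller than that in (2).

### 4.1. Worst case for a given Hessian

In MPC the Hessian is typically fixed, while $c$ varies with the state. The next assumption asks that $c$ varies enough. It places no restriction on the Hessians.

**Assumption 1.** Let $b=\frac12+\kappa h\sqrt n(1+\rho n)$. For every Hessian $Q$ in the family and every $c\in\mathbb G^n$ with $\|Q^{-1}c\|_\infty\le b$, the family contains a problem with data $(Q,c)$ whose box contains $[-b,b]^n$.

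Define the true worst cases

$$J_k\doteq\max\big(f(\hat x^k)-f^*\big),\qquad\bar J\doteq\max\lim_{k\to\infty}\frac1k\sum_{i=1}^k\big(f(\hat x^i)-f^*\big),$$

where the maxima are over $\mathbb P$ and all $\hat x^0\in\mathcal X\cap\mathbb G^n$. The limit exists because every run is eventually periodic.

**Theorem 3.**

*(i) Consider (T) or (W) under Assumption 1. If $1/\rho$ is an integer, then*

$$\bar J=\Delta\qquad\text{and}\qquad J_k\ge\Delta\ \text{ for all }k.$$

*For any $\rho<\frac12$, both $\bar J$ and $J_k$ are at least $(1-2\rho)^2\Delta$.*

*(ii) Under (W), there is $k_0$ such that every run is at an equilibrium for $k\ge k_0$. If $\rho L<1$ and $D$ bounds the diameters of the boxes, one can take*

$$k_0=\big\lceil\kappa\ln(2+4D/h)\big\rceil+\Big\lfloor\frac{3\kappa n}{4(1-\rho L)}\Big\rfloor.$$

*Thus $J_k\le\Delta$ for $k\ge k_0$, with equality if Assumption 1 holds and $1/\rho$ is an integer.*

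*Proof.* (i) Theorem 2(iv) gives $\bar J\le\Delta$. For the lower bounds, we turn the worst error into an equilibrium.

Let $(Q,c,x)$ attain the maximum in Definition 1, and put $v=v(x)$. Choose $x'\in x+\mathbb Z^n$ with $\|x'\|_\infty\le\frac12$. Products of entries of $Q$ with integers belong to $\mathbb G$, so $\phi(x)-\phi(x')=Q(x-x')\in\mathbb G^n$. Therefore

$$v=\rho e+s,\qquad e\doteq Qx'-\phi(x'),\qquad s\doteq\rho(\phi(x)+c)-\hat g(x)\in[0,h)^n.$$

Consider any $c'\in\mathbb G^n$ for which $s'\doteq\rho(\phi(x')+c')\in[0,h)^n$. With data $(Q,c')$, the computed gradient at $x'$ is zero, and its error is

$$v'=\rho(Qx'+c')=\rho e+s'.$$

The unconstrained minimizer is $x'-Q^{-1}v'/\rho$, whose infinity norm is at most $b$. By Assumption 1, it is the solution of a problem in $\mathbb P$. For that problem, $x'$ is an equilibrium with suboptimality $\|v'\|_{Q^{-1}}^2/(2\rho^2)$.

If $1/\rho$ is an integer, then $c'=c+Q(x-x')-\hat g(x)/\rho$ belongs to $\mathbb G^n$ and gives $s'=s$. This equilibrium has suboptimality $\Delta$.

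If $\rho<\frac12$, put $\vartheta=1-2\rho$ and $\bar v=\rho e+\frac h2\mathbf 1$. As $c'_i$ varies, $s_i'$ runs through a progression with spacing $\rho h$, which meets both $[0,\rho h)$ and $[h-\rho h,h)$. The convex hull of the available $v'$ therefore contains the cube with center $\bar v$ and side $\vartheta h$. In particular, it contains $v^\pm=\bar v\pm\vartheta(v-\bar v)$. Since

$$2\vartheta v=(1+\vartheta)v^+-(1-\vartheta)v^-,$$

some available $v'$ satisfies $\|v'\|_{Q^{-1}}\ge\vartheta\|v\|_{Q^{-1}}$.

(ii) We use an energy function, as is done for symmetric threshold networks (Goles-Chacc et al., 1985). Under (W) there are finitely many errors, all in $[0,h)^n$. Hence they lie in $[0,\tau h]^n$ for some $\tau<1$. Let $G(x)=F(x)-\frac{\tau h}2\langle\mathbf 1,x\rangle$ and $e=\hat x^{k+1}-\hat x^k$. Since $e\in\mathbb G^n$, we have $h\|e\|_1\le\|e\|^2$. Then (3) with $z=\hat x^k$ gives

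$$G(\hat x^{k+1})-G(\hat x^k)\le\frac{\tau h}2\|e\|_1-\|e\|^2+\frac12\|e\|_A^2\le-\frac{2-\tau-\rho L}2\|e\|^2.$$

Every move strictly decreases $G$, so each of the finitely many runs reaches an equilibrium.

To count the moves, regard (1) as the PGM for $G/\rho$. Its errors $v^k-\frac{\tau h}2\mathbf 1$ have norm at most $E=h\sqrt n/2$. For $j=\lceil\kappa\ln(2+4D/h)\rceil$ we have $\beta^j\le\frac12$ and $\beta^jD\le h/4\le\kappa E/2$. Theorem 2(ii) yields

$$G(\hat x^j)-\min_{\mathcal X}G\le\frac\mu2\cdot\frac43\Big(\frac32\kappa E\Big)^2=\frac38\kappa nh^2.$$

Each later move decreases $G$ by at least $(1-\rho L)h^2/2$, which gives $k_0$. The last claim follows from Corollary 1 and part (i). ∎

**Remark 2.** For a given $Q$ and a rational $\bar\Delta$, the assertion $\Delta\le\bar\Delta$ becomes an integer inequality about one gradient evaluation after clearing denominators. It is thus a single-iteration assertion of the kind that Krupa et al. (2023) verify for $\Omega$. In the cases of equality in Theorem 3, verifying more iterations cannot improve the certificate.

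### 4.2. Tightness of the transient and of the logarithmic factor

Under (T) the energy argument fails, and the iterates may cycle. Rounding-induced cycles are familiar from digital filters (Claasen et al., 1976). The next theorem determines their worst effect on the PGM to leading order. In its statement, each problem is its own family $\mathbb P$, and the dimension and precision may vary.

**Theorem 4.** *Consider (T) with $\rho=1$.*

*(i) Fix a dyadic $\mu_0\in(0,1)$, a number $\varrho\ge1/\mu_0$ and $k\ge1$. There is a sequence of problems and starting points, with $R=\|\hat x^0-x^*\|$, along which $\sigma\to\mu_0$, $R/\Omega\to\varrho$, and the ratio of the two sides of Theorem 2(ii) tends to one. The same holds for Theorem 2(i).*

*(ii) For every $\eta>0$ there are problems with arbitrarily large $\kappa$ and $\Delta>0$ that have a run satisfying*

$$\limsup_{k\to\infty}\big(f(\hat x^k)-f^*\big)\ge\Big(\frac14-\eta\Big)\Delta\ln\kappa.$$

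*Proof.* See Appendix A.2.

The condition $\varrho\ge1/\mu_0$ covers every starting distance for which Theorem 1 is informative. Together, Theorems 3(ii) and 4(ii) separate the two implementations: the logarithmic loss relative to $\Delta$ occurs with truncated products and disappears with a wide accumulator.

## 5. Numerical case study

We evaluate the bounds on the three-mass MPC example of Krupa et al. (2023), using their reported constants

$$L=4.9645,\quad\sigma=0.3532,\quad\Omega=1.711\cdot10^{-6},\quad\epsilon=6.8949\cdot10^{-4},\quad\Theta=1.381\cdot10^{-3}.$$

Here $\rho\approx1/L$ and $\mathcal X=[-0.5,0.5]^4$, so $R=1$ is valid for $\hat x^0=0$. We have not run a verification tool to compute $\Gamma$, and we replace it by its upper bound $\Omega$.

| Certified quantity | Krupa et al. | This article |
|---|---|---|
| Distance after 250 iterations | $3.45\cdot10^{-4}$ | $2.41\cdot10^{-5}$ |
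| Iterations to certify distance $\epsilon/2$ | 250 | 110 |
| Suboptimality after 250 iterations | $2.92\cdot10^{-7}$ | $1.03\cdot10^{-10}$ |
| Distance at an early exit | $3.89\cdot10^{-2}$ | $1.81\cdot10^{-2}$ |
| Suboptimality at an early exit | $2.72\cdot10^{-4}$ | $5.76\cdot10^{-5}$ |

With this replacement, our first two entries also follow from (2). The first three entries of Krupa et al. require that their exit test never fires, so their final certificate is given by the last two rows. Theorem 2 has no such condition. Running all 250 iterations therefore lowers the certified suboptimality by more than six orders of magnitude at the same word length.

## 6. Conclusions

The rounding error of one gradient evaluation, measured with the inverse Hessian, determines the worst long-run behavior of the fixed-point PGM. Under Assumption 1 and for step sizes given by a bit shift, it yields the exact mean suboptimality for every Hessian, and the exact last-iterate suboptimality when a wide accumulator is used. With truncated products, the worst last-iterate loss is $(\frac14+o(1))\ln\kappa$.

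Two questions remain open. For an individual Hessian under (T), we determine the limiting last-iterate worst case only within the factor $\frac32+\frac14\ln\kappa$. Also, the Euclidean distance bound is proved tight over the problem class, but not for each Hessian.

## Appendix A. Proofs and auxiliary lemmas

### A.1. Upper bounds

Both last-iterate bounds follow from one inequality with free weights.

**Lemma 2.** *Let $k\ge1$, $y_0=0$, $y_1,\dots,y_k>0$ and $t_0,\dots,t_{k-1}\ge0$. Suppose that*

$$W_i\doteq(1+2t_iy_i)I+(1-y_{i+1}-t_i^2y_i)M\succ0,\qquad0\le i<k.$$

*Then*

$$2F(\hat x^k)\le\frac{\|\hat x^0-x^*\|_M^2}{y_k}+\sum_{i=0}^{k-1}\|v^{k-1-i}\|_{W_i^{-1}}^2.$$

*Proof.* Set $z^0=x^*$. For $j=0,\dots,k-1$ and $i=k-1-j$, define

$$w=\frac{\hat x^{j+1}-z^j}{1+t_iy_i},\qquad z^{j+1}=z^j+w.$$

By convexity $z^j\in\mathcal X$, and $z^k=\hat x^k$ because $y_0=0$. Put $d=\hat x^j-z^j$ and

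$$V_j=F(z^j)+\frac{\|d\|_M^2}{2y_{i+1}}\quad(j<k),\qquad V_k=F(\hat x^k).$$

Since $\hat x^{j+1}-z^{j+1}=t_iy_iw$, in all cases $V_{j+1}=F(z^{j+1})+\frac12t_i^2y_i\|w\|_M^2$.

Apply (3) with $z=z^j$, divide by $1+t_iy_i$, and add $\frac12\|w\|_A^2$. This gives

$$F(z^{j+1})-F(z^j)\le\langle Md+v^j,w\rangle-(1+t_iy_i)\|w\|^2+\tfrac12\|w\|_A^2.$$

Using $\langle Md,w\rangle\le\|d\|_M^2/(2y_{i+1})+y_{i+1}\|w\|_M^2/2$ and $A=I-M$, we obtain

$$V_{j+1}-V_j\le\langle v^j,w\rangle-\tfrac12\|w\|_{W_i}^2\le\tfrac12\|v^j\|_{W_i^{-1}}^2.$$

Sum over $j$ and use $F(z^0)=0$. ∎

**Proof of Theorem 2.**

*Claim (i).* The claim holds for $k=0$. Suppose that $\|\hat x^k-x^*\|\le r\doteq r_k(\Gamma)$, and note that $r\ge\kappa\Gamma$. Since $x^*=\Pi_{\mathcal X}(x^*-\nabla F(x^*))$ and the projection is nonexpansive,

$$\|\hat x^{k+1}-x^*\|\le\|M(\hat x^k-x^*)+v^k\|.$$

Let $w$ be a unit vector and $\lambda=\|w\|_A^2\in[\mu,1]$. From $M^2\preceq\beta M$ and the arithmetic-geometric mean inequality,

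$$\begin{aligned}
\langle w,M(\hat x^k-x^*)+v^k\rangle&\le\sqrt{\beta(1-\lambda)}\,r+\sqrt{\lambda/\mu}\,\Gamma\\
&\le\beta r+\Gamma-\tfrac12(\lambda-\mu)(r-\kappa\Gamma)\\
&\le\beta r+\Gamma=r_{k+1}(\Gamma).
\end{aligned}$$

*Claim (iv).* In (4), use $\langle M(d-e),e\rangle\le\frac12\|d\|_M^2-\frac12\|e\|_M^2$ and $\langle v^k,e\rangle-\frac12\|e\|_A^2\le\rho\Delta$. Sum over the iterations and apply (i).

*Claims (ii) and (iii): choice of weights.* Take $(E,m')=(\Omega,0)$ for (ii) and $(E,m')=(\Gamma,m)$ for (iii). We may assume $E>0$, since $E=0$ follows by a limit. We may also enlarge $R$ so that $R\ge\kappa E$. Define

$$l=k-m',\qquad r=r_l(E),\qquad\theta=\frac{2m'\mu}\beta,\qquad\alpha=\frac{E(\theta+1-\beta^{2l})}{\mu r}.$$

Then $\theta=0$ in case (ii) and $\theta\ge1$ in case (iii). Since $r\ge\kappa E$, we have $0<\alpha\le\theta+1$. For $0\le j\le l$, define $Y_j$ by

$$\mu\beta^{2j}Y_j=\theta+1-\beta^{2j}-\alpha(1-\beta^j).$$

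Direct substitution gives

$$\beta Y_0=2m',\qquad Y_l=\frac{\alpha R}{\beta^lE},\qquad1+\beta+Y_j-\beta^2Y_{j+1}=\alpha\beta^{-j}, \tag{5}$$

and $\alpha\le\theta+1$ gives

$$\mu Y_j\ge(\theta+1)\beta^{-j}-1. \tag{6}$$

In Lemma 2, choose $(y_i,t_i)=(2i,1)$ for $i<m'$, and $(y_{m'+j},t_{m'+j})=(\beta Y_j,1/\beta)$ for $j\ge0$. By (5) and (6), $y_0=0$ and the other $y_i$ are positive.

*The terms with $i\ge m'$.* For $j<l$, we have $W_{m'+j}=\psi_j(A)$ for an affine function $\psi_j$. By (5),

$$\psi_j(\mu)=\alpha\beta^{-j},\qquad\psi_j(1)=1+2Y_j.$$

In case (ii), (6) gives $\psi_j(1)\ge1+\mu Y_j\ge\beta^{-j}\ge\alpha\beta^{-j}$. Hence $W_{m'+j}\succeq\alpha\beta^{-j}I$.

In case (iii), (6) and $\theta\ge1$ give

$$\mu\psi_j(1)\ge2(\theta+1)\beta^{-j}-2\ge(\theta+1)\beta^{-j}\ge\alpha\beta^{-j}.$$

Thus $\psi_j(\lambda)\ge\alpha\beta^{-j}\lambda/\mu$ at both ends of $[\mu,1]$, and $W_{m'+j}\succeq\alpha\beta^{-j}A/\mu$.

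In both cases $W_{m'+j}\succ0$, and every error satisfies $\|v\|^2_{W_{m'+j}^{-1}}\le E^2\beta^j/\alpha$. Since $M\preceq\beta I$, these terms and the initial term of Lemma 2 add up to at most

$$\frac{R^2}{Y_l}+\frac{E^2}\alpha\sum_{j<l}\beta^j=\frac{Er}\alpha=\frac{\mu r^2}{\theta+1-\beta^{2l}}. \tag{7}$$

Dividing by $2\rho$ proves (ii).

*The terms with $i<m'$.* In case (iii), $W_i=(4i+1)A$ for $i<m$. These terms add up to at most $2\rho\Delta\sum_{i<m}(4i+1)^{-1}$. By convexity and $4m-1<2\kappa+1\le3\kappa$,

$$\sum_{i=0}^{m-1}\frac1{4i+1}\le1+\int_{1/2}^{m-1/2}\frac{dt}{4t+1}=1+\frac14\ln\frac{4m-1}3\le1+\frac{\ln\kappa}4.$$

Combining this with (7) and $\theta\ge1$ proves (iii). The stated limit follows from $\frac\sigma2(\kappa\Gamma)^2=\Delta$. ∎

### A.2. Lower bounds

We first produce the logarithmic loss in a linear system with binary inputs. We then build a QP problem whose truncation errors generate those inputs.

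**Lemma 3.** *Let $\eta>0$. For every sufficiently small $\nu>0$ there are*

- *integers $1\le N\le d$,*
- *a symmetric dyadic $d\times d$ matrix $Q_0\preceq\frac34I$ with smallest eigenvalue in $[\nu/2,2\nu]$,*
- *a sequence $b^k$ of vertices of $\mathcal B\doteq[0,1]^N\times\{0\}^{d-N}$, with a period $P$ divisible by four,*

*such that the solution of $\xi^{k+1}=(I-Q_0)\xi^k+b^k$, $\xi^0=0$, satisfies*

$$\limsup_{k\to\infty}\|\xi^k\|_{Q_0}^2>\Big(\frac14-\eta\Big)\gamma^2\ln\frac1\nu,\qquad\gamma\doteq\max_{b\in\mathcal B}\|b\|_{Q_0^{-1}}.$$

*Proof.* Fix $\varepsilon\in(0,\frac12)$ so small that

$$\frac{(1-\varepsilon)^4}{4\big((1+\varepsilon)^2+4\pi\varepsilon\big)}>\frac14-\eta. \tag{8}$$

*Step 1: the spectrum.* Let $\nu<\varepsilon$ and $T=\lfloor\sqrt\varepsilon/(2\nu)\rfloor$. We have $\int_0^1\lambda(1-\lambda)^{2j}d\lambda=\frac1{(2j+1)(2j+2)}$. Hence there is $j_0$, depending only on $\varepsilon$, such that for $j_0\le j<T$,

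$$\int_\nu^\varepsilon\lambda(1-\lambda)^{2j}d\lambda\ge\frac1{(2j+2)^2}-\frac{\nu^2}2-(1-\varepsilon)^{2j}\ge\frac{1-\varepsilon}{(2j+2)^2}.$$

Let $\omega$ be the probability measure with density $1/(\lambda\ln(\varepsilon/\nu))$ on $[\nu,\varepsilon]$. For small $\nu$,

$$\sum_{j<T}\Big(\int\lambda^2(1-\lambda)^{2j}d\omega\Big)^{1/2}\ge\frac12\sqrt{\frac{1-\varepsilon}{\ln(\varepsilon/\nu)}}\,\ln\frac{T+1}{j_0+1}>\frac{1-\varepsilon}2\sqrt{\ln\frac1\nu}.$$

Approximate $\omega$ by a finitely supported probability measure $\sum_{i=1}^sw_i^2\delta_{\lambda_i}$ on $[\nu,\varepsilon]$, with $\lambda_1=\nu$, keeping the strict inequality. Set $\Lambda=\operatorname{diag}(\lambda_i)$ and $z_j=\Lambda(I-\Lambda)^jw$. Then $\|w\|=1$ and

$$\sum_{j<T}\|z_j\|>\frac{1-\varepsilon}2\sqrt{\ln\frac1\nu}. \tag{9}$$

*Step 2: the eigenvectors.* We use the classical Gaussian embedding of Euclidean space into $\ell_1$. For large $N$ and $a=\sqrt{N/(2\pi)}$, there is $U\in\mathbb R^{N\times s}$ with $U^\top U=I$ and

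$$(1-\varepsilon)a\|z\|\le\sum_{i=1}^N\max\{(Uz)_i,0\}\le(1+\varepsilon)a\|z\|\qquad\text{for all }z. \tag{10}$$

To see this, let $H$ be an $N\times s$ standard Gaussian matrix. By the law of large numbers, almost surely $H^\top H/N\to I$ and $N^{-1}\sum_i\max\{(Hz)_i,0\}\to\|z\|/\sqrt{2\pi}$ for all rational $z$. These functions of $z$ are convex, so the convergence is uniform on compact sets. Take $U=H(H^\top H)^{-1/2}$.

Define

$$V=\begin{pmatrix}U(\Lambda/\varepsilon)^{1/2}\\(I-\Lambda/\varepsilon)^{1/2}\end{pmatrix},\qquad Q_0=V\Lambda V^\top+\tfrac12(I-VV^\top),\qquad d=N+s.$$

Since $V^\top V=I$, the eigenvalues of $Q_0$ are the $\lambda_i$ and $\frac12$. For $b=(\tilde b,0)\in\mathcal B$, (10) gives $\|U^\top\tilde b\|\le(1+\varepsilon)a$. Also $\|b\|_{Q_0^{-1}}^2\le\|U^\top\tilde b\|^2/\varepsilon+2N$. Therefore

$$\gamma^2\le\frac{a^2}\varepsilon\big((1+\varepsilon)^2+4\pi\varepsilon\big). \tag{11}$$

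*Step 3: the inputs.* Let $\tilde b_j\in\{0,1\}^N$ indicate the positive entries of $Uz_j$. For $P\ge T$, set $b^{P-1-j}=(\tilde b_j,0)$ for $0\le j<T$, set the other inputs of the period to zero, and extend periodically. The vector $\xi^P$ does not depend on $P$, and

$$\|\xi^P\|_{Q_0}\ge\langle w,\Lambda^{1/2}V^\top\xi^P\rangle=\frac1{\sqrt\varepsilon}\sum_{j<T}\langle Uz_j,\tilde b_j\rangle\ge\frac{(1-\varepsilon)a}{\sqrt\varepsilon}\sum_{j<T}\|z_j\|.$$

By (8), (9) and (11), $\|\xi^P\|^2_{Q_0}>(\frac14-\eta)\gamma^2\ln(1/\nu)$.

As $i\to\infty$, $\xi^{iP}$ tends to $(I-(I-Q_0)^P)^{-1}\xi^P$. This limit satisfies the same strict inequality when $P$ is a sufficiently large multiple of four. With the inputs fixed, both sides are continuous in $Q_0$. We may therefore replace $Q_0$ by a nearby symmetric dyadic matrix. ∎

**Proof of Theorem 4.** We work in grid units, $x=hX$ and $c=hC$. For $\rho=1$, iteration (1) under (T) reads

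$$X_i^+=\operatorname{clip}\Big(X_i-\sum_j\lfloor Q_{ij}X_j\rfloor-C_i\Big),\qquad\frac{v_i}h=\sum_j\big(Q_{ij}X_j-\lfloor Q_{ij}X_j\rfloor\big), \tag{12}$$

where clip is the projection onto the interval of $X_i$. Also $f/h^2=\frac12X^\top QX+C^\top X$. Both constructions rely on $\lfloor-h\rfloor=-1$: an entry $Q_{ij}=-h$ barely changes the cost, but it moves $X_i$ by a full unit when $X_j=1$.

*Claim (i).* We add truncation errors to the scalar constrained example of Taylor et al. (2018). Let $q=K$ be large, $\beta_0=1-\mu_0$ and $\zeta\ge0$. Use one variable $X_0\in[0,\lceil\varrho K\rceil]$, started at its upper bound, and variables $X_1,\dots,X_K$ fixed at $1$ by their bounds. Set

$$Q_{ii}=\mu_0,\qquad Q_{0j}=Q_{j0}=-h\quad(j\ge1),\qquad C_0=\lfloor\zeta K\rfloor,$$

with all other entries zero.

As $K\to\infty$, $\|Q-\mu_0I\|=h\sqrt K\to0$. By (12), $v_0/h=K+O(1)$ and $0\le v_j/h<2$ for $j\ge1$. Hence $\Omega/(hK)\to1$ and $\Gamma/(hK)\to1$. The solution satisfies $0\le X_0^*\le hK/\mu_0\to0$, so $R/(hK)\to\varrho$. It follows that $r_k(\Omega)/(hK)$ and $r_k(\Gamma)/(hK)$ both tend to

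$$\bar r=\beta_0^k\varrho+(1-\beta_0^k)/\mu_0.$$

The scaled iterates $X_0^j/K$ tend to the solution of

$$\xi^{j+1}=\Pi_{[0,\varrho]}(\beta_0\xi^j+1-\zeta),\qquad\xi^0=\varrho,$$

and $(f(\hat x^k)-f^*)/(hK)^2\to\frac{\mu_0}2(\xi^k)^2+\zeta\xi^k$. Without the projection, this sequence is nonincreasing because $\varrho\ge1/\mu_0$, and its $k$-th term is $\bar r-\zeta(1-\beta_0^k)/\mu_0$. If that term is positive, the projection has no effect up to step $k$.

For $\zeta=0$ we get $\xi^k=\bar r$, which matches Theorem 2(i). For $\zeta=\mu_0\beta_0^k\bar r/(1-\beta_0^{2k})$ we get $\xi^k=\bar r/(1+\beta_0^k)$ and

$$\frac{\mu_0}2(\xi^k)^2+\zeta\xi^k=\frac{\mu_0}2\,\frac{\bar r^2}{1-\beta_0^{2k}},$$

which matches Theorem 2(ii).

*Claim (ii).* Apply Lemma 3 with $\eta/2$ and a small $\nu$. We then choose integers $K$, $B$ and $q$, in that order. Unspecified entries of the symmetric matrix $Q$ are zero.

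*Step 1: a circular shift register.* A register has $P$ stages indexed modulo $P$. Each stage consists of two variables, initialized at the same value. Variables of even stages have bounds $[0,1]$, and those of odd stages have bounds $[-1,0]$. Every variable has $Q_{ii}=\frac12$ and $C_i=1$. Each variable of stage $t$ is coupled to both variables of stage $t+1$, with entry $-h$ if $t$ is even and $+h$ if $t$ is odd.

By these sign choices, a variable with value $Z$ contributes the truncated product $-|Z|$ to the rows of the next stage and $0$ to those of the previous stage. So if the preceding stage holds the value $Z$, (12) gives

$$X^+=\operatorname{clip}\big(X-\lfloor X/2\rfloor+2|Z|-1\big)=\begin{cases}|Z|&\text{at an even stage},\\ Z-1&\text{at an odd stage}.\end{cases}$$

Each stage thus receives a bijective image of its predecessor's value. Two successive transfers complement the value, so $P$ transfers restore it. For $0\le k<P$, the value of stage $0$ at time $k$ is a bijective image of the initial value of stage $-k$. Hence stage $0$ can be made to output any prescribed binary sequence of period $P$.

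*Step 2: the driven block.* Take a vector $X_{\mathrm D}\in[-2B,0]^d$ with Hessian block $Q_0$ and linear term $C_{\mathrm D}=BQ_0\mathbf 1$, where $B$ is a multiple of the denominators of $Q_0$. Write $\Xi=X_{\mathrm D}+B\mathbf 1$ and start at $\Xi^0=0$.

For each $i\le N$, add $K$ registers with output $b_i^k$. Couple one stage-$0$ variable of each of them to coordinate $i$ of $X_{\mathrm D}$, with entry $-h$. If $2Bh<1$, then $\lfloor-hX_{\mathrm D,i}\rfloor=0$, so the registers are unaffected. In the other direction, (12) gives

$$\Xi^{k+1}=\Pi_{[-B,B]^d}\big((I-Q_0)\Xi^k+Kb^k+e^k\big),\qquad e^k\in[0,d]^d.$$

Take $B\ge2(K\sqrt N+d^{3/2})/\nu$. Since $\|I-Q_0\|\le1-\nu/2$, induction shows that the argument of the projection has norm at most $B$. The projection therefore has no effect, and

$$\Xi^k=K\xi^k+O(1). \tag{13}$$

Here and below, the constants in $O(\cdot)$ do not depend on $k$, $K$, $B$ or $q$.

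*Step 3: the value of $\Delta$.* Consider any grid point of the box, whether or not the run visits it. By (12), the part of $v/h$ in the driven block lies in $K\mathcal B+[0,d]^d$. Each of the $2PKN$ register rows has at most six nonzero entries, so the rest of $v/h$ has norm $O(\sqrt K)$.

Fix $K$ and $B$ and let $q\to\infty$. Then $Q\to\operatorname{diag}(Q_0,\frac12I)$. Thus $0\prec Q\preceq I$ for large $q$, $|\ln\kappa-\ln(1/\nu)|\le1$, and

$$\limsup_{q\to\infty}\frac{\Delta}{h^2}\le\frac12\big(K\gamma+O(\sqrt K)\big)^2. \tag{14}$$

Also $\Delta>0$, because the product $\frac12\cdot1$ in a register is truncated.

*Step 4: the suboptimality.* In grid units, the box and the run do not depend on $q$ once $q$ is large. On that box, $f/h^2$ converges uniformly to the sum of $\frac12\|\Xi\|_{Q_0}^2$ and a function of the register variables alone. The point $\Xi=0$ is feasible. Hence, uniformly in $k$,

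$$\frac{f(\hat x^k)-f^*}{h^2}\ge\frac12\|\Xi^k\|_{Q_0}^2-o(1)\qquad(q\to\infty).$$

Combine this with (13), (14) and the strict inequality of Lemma 3. For large $K$ and then large $q$,

$$\limsup_{k\to\infty}\frac{f(\hat x^k)-f^*}\Delta>\Big(\frac14-\frac\eta2\Big)\ln\frac1\nu.$$

Since $|\ln\kappa-\ln(1/\nu)|\le1$ and $\nu$ can be arbitrarily small, the claim follows. ∎

## References

Claasen, T., Mecklenbräuker, W., Peek, J. (1976). Effects of quantization and overflow in recursive digital filters. *IEEE Trans. Acoust. Speech Signal Process.* 24.

Condat, L., Richtárik, P. (2026). Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.

de Klerk, E., Glineur, F., Taylor, A. (2020). Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. *SIAM J. Optim.* 30.

Devolder, O., Glineur, F., Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146.

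Friedlander, M., Schmidt, M. (2012). Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.* 34.

Goles-Chacc, E., Fogelman-Soulié, F., Pellegrin, D. (1985). Decreasing energy functions as a tool for studying threshold networks. *Discrete Appl. Math.* 12.

Hamadouche, A., Wu, Y., Wallace, A., Mota, J. (2022). Sharper bounds for proximal gradient algorithms with errors. arXiv:2203.02204.

Jerez, J., Goulart, P., Richter, S., Constantinides, G., Kerrigan, E., Morari, M. (2014). Embedded online optimization for model predictive control at megahertz rates. *IEEE Trans. Autom. Control* 59.

Krupa, P., Inverso, O., Tribastone, M., Bemporad, A. (2023). Certification of the proximal gradient method under fixed-point arithmetic for box-constrained QP problems. arXiv:2303.16786.

Patrinos, P., Guiggiani, A., Bemporad, A. (2015). A dual gradient-projection algorithm for model predictive control in fixed-point arithmetic. *Automatica* 55.

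Ranjan, V., Park, J., Gualandi, S., Lodi, A., Stellato, B. (2024). Exact verification of first-order methods via mixed-integer linear programming. arXiv:2412.11330.

Schmidt, M., Le Roux, N., Bach, F. (2011). Convergence rates of inexact proximal-gradient methods for convex optimization. arXiv:1109.2415.

Taylor, A., Hendrickx, J., Glineur, F. (2018). Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *J. Optim. Theory Appl.* 178.

Vernimmen, P., Glineur, F. (2025). Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145.

Zamani, M., Glineur, F. (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
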